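# The Rank Selected by the BIC-Type Criterion for Penalized Matrix Least Squares Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalized matrix least squares approximation (PMLSA) tunes a nuclear-norm penalty by a Bayesian information criterion (BIC) built on unbiased degrees of freedom. We determine which rank this criterion selects when the dimensions grow. For an orthogonal design, we give an explicit formula for the number of spurious directions, and this number increases with the signal strength. Consequently, the criterion can find the true rank $r$ at a moderate sample size $n$, lose it when more data arrive, and regain it only when $n$ passes $\exp(r+1)$. The same reversal occurs for correlated designs, where the estimator has no closed form. There we obtain the sharp consistency threshold for strong signals, allowing $r$ to be proportional to the dimensions.**

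***Index Terms*— Bayesian information criterion, degrees of freedom, nuclear norm, random matrices, rank selection.**

## I. Introduction

THE rank of a regression coefficient matrix counts the factors that link the predictors to the responses. Consider

$$\mathbf Y=\mathbf XB+\mathbf E \tag{1}$$

with $n$ observations, where $B\in\mathbb R^{p\times q}$ has rank $r\ge1$ and singular values $b_1\ge\dots\ge b_r>0$. Nuclear-norm penalization [2] produces a path of low-rank estimates, and a tuning rule must choose among them.

Chang *et al.* [1], extending [3], proposed PMLSA together with a BIC-type rule. Their rule evaluates the loss at the shrunken estimate and measures complexity by Stein's unbiased degrees of freedom, rather than by a parameter count. Their consistency proof treats the dimensions as fixed. In 11 of their 12 simulation settings, however, the mean selected rank exceeds $r$. In one model, all 200 runs are correct at $n=200$, but not at $n=400$.

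This raises a question: which rank does the criterion select, and can more data make it worse? We give the following answers, with probability tending to one as $p\asymp q\to\infty$.

1) For an orthogonal design, a detectable signal, and a slowly growing rank, the selected rank is $r+\lfloor t\rfloor_+$, where
$$t=\frac1{\log n-1}\sum_{i=1}^r\left(1-\frac{(p+q)\log n}{(\sqrt p+\sqrt q)\sqrt n\,b_i}\right),$$
unless $t$ is within an explicit margin of a positive integer (Theorem 1).

2) For every well-conditioned design, the criterion finds $r$ when the $nb_i^2$ lie between constant multiples of $q\log n$ and $q\log^2n$ (Theorem 2).

3) For strong signals and a correlated design, consistency has a sharp threshold at $\log n=\tau\mu$, where $\tau\mu\asymp r$ is explicit (Theorem 3). The required sample size is therefore exponential in the rank.

The mechanism is as follows. Lowering the penalty into the noise spectrum reduces the shrinkage of all $r$ true directions. Each spurious direction admitted in this way is charged essentially in proportion to its size. The selected rank balances these two effects.

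Section II sets up the model and the tools. Section III proves the three theorems. Section IV discusses related work and implementation, Section V gives examples, and Section VI concludes.

## II. Penalized Matrix Least Squares Approximation

### A. Models

We treat $\Sigma=\mathbf X^\top\mathbf X/n$ as deterministic and put $A=\Sigma^{-1}$. Write $\|B\|_\Sigma^2=\operatorname{tr}(B^\top\Sigma B)$, and let $\|\cdot\|$ be the operator norm. The noise scales are known and normalized to one. Given an unpenalized estimate $\hat B$, PMLSA and its criterion are

$$\hat B_\lambda=\arg\min_{B'}\Big\{\tfrac12\|\hat B-B'\|_\Sigma^2+\lambda\|B'\|_*\Big\},\qquad 
\mathrm{BIC}_\lambda=\tfrac12\|\hat B-\hat B_\lambda\|_\Sigma^2+\frac{w\,\mathrm{df}_\lambda}{n}. \tag{2}$$

The choice in [1] is $w=\log n$. Let $\hat\lambda>0$ be any value at which $\mathrm{BIC}_\lambda$ is within $1/n$ of its infimum, and let $\hat r=\operatorname{rank}\hat B_{\hat\lambda}$.

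*Assumption 1:* With $p_0=p-r$ and $q_0=q-r$, we have $p\asymp q\asymp p_0\asymp q_0\to\infty$, $w\to\infty$, and $w\le q$. Both $\|\Sigma\|$ and $\|A\|$ are bounded.

*Assumption 2:* $\sqrt n(\hat B-B)=\Sigma^{-1/2}G+R$, where $G$ has independent $N(0,1)$ entries and $\|R\|=o_P(q^{-1/2})$.

Assumption 2 holds with $R=0$ for least squares with Gaussian noise. For other losses, it is a hypothesis on the accuracy of the normal approximation. The letters $c,C$ denote positive constants.

In the proofs, we multiply $\hat B,\hat B_\lambda,B$, and $\lambda$ by $\sqrt{n/q_0}$ and call the resulting matrices $M,M_\lambda,\Theta$. Thus $\Theta$ has singular values $\theta_i=b_i\sqrt{n/q_0}$. With $W=G/\sqrt{q_0}$,

$$M=\Theta+\Sigma^{-1/2}W+o_P(1/q)$$

in operator norm, and $\hat\lambda$ minimizes

$$F(\lambda)=\tfrac12\|M-M_\lambda\|_\Sigma^2+w\,\mathrm{df}_\lambda/q_0 \tag{3}$$

to within $1/q_0$. We work on the event $\|M-\Theta\|+\|W\|\le C$, whose probability tends to one.

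### B. Effective Degrees of Freedom

The optimality condition is $M-M_\lambda=\lambda AZ$ with $Z\in\partial\|M_\lambda\|_*$. Hence $M_\lambda$ is obtained by soft thresholding the singular values of $P=M_\lambda+\lambda Z$ at $\lambda$.

Let $(\pi_i,u_i,v_i)$ be a full singular value decomposition of $P$, and put $d_i=(\pi_i-\lambda)_+$. The Jacobian $J$ of soft thresholding at $P$ is self-adjoint, with the following eigenvectors and eigenvalues [5]:

$$\begin{array}{lll}
u_iv_i^\top, & \mathbf 1\{\pi_i>\lambda\}, & i\le p\wedge q,\\[2pt]
(u_iv_j^\top\pm u_jv_i^\top)/\sqrt2, & (d_i\mp d_j)/(\pi_i\mp\pi_j), & i<j\le p\wedge q,\\[2pt]
u_jv_i^\top\text{ or }u_iv_j^\top, & d_i/\pi_i, & i\le p\wedge q<j.
\end{array} \tag{4}$$

We read $0/0$ as $\mathbf 1\{\pi_i>\lambda\}$ and use (4) to define $J$ for every $\lambda$. Differentiating $M=M_\lambda+A(P-M_\lambda)$ shows that the divergence of $M\mapsto M_\lambda$ is, almost everywhere,

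$$\mathrm{df}_\lambda=\operatorname{tr}\big\{J[J+A(I-J)]^{-1}\big\}, \tag{5}$$

where $A$ acts by left multiplication. The inverse exists: pairing $[J+A(I-J)]x=0$ with $(I-J)x$ gives $(I-J)x=0$, and then $x=0$. Since $M\mapsto M_\lambda$ is Lipschitz, (5) is Stein's unbiased estimate.

With $K=J(I-J)^{-1}$ and $\Phi(K)=\operatorname{tr}[K(I+K)^{-1}]$, we can also write

$$\mathrm{df}_\lambda=pq-\operatorname{tr}[A(K+A)^{-1}]=\Phi(\Sigma^{1/2}K\Sigma^{1/2}). \tag{6}$$

Infinite eigenvalues of $K$ are always handled by replacing $J$ with $aJ$ and letting $a\uparrow1$.

*Remark 1:* For $\Sigma=I$, (5) is the estimate of [4], [5] adopted in [1, Th. 2]. For general $\Sigma$, the soft-thresholding representation of $\hat B_\lambda$ used there is unavailable. For example, diagonal $\Sigma$ and $\hat B$ give the unequal thresholds $\lambda/\Sigma_{ii}$. We therefore use (5), an instance of the general theory in [6].

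### C. Edge of the Noise Spectrum

Let $U,V$ contain the $r$ left and right singular vectors of $B$, and let $U_\perp,V_\perp$ be orthonormal complements. Define

$$\tau=\operatorname{tr}(U^\top AU),\qquad S=(U_\perp^\top AU_\perp)^{-1},\qquad N=SU_\perp^\top\Sigma^{-1/2}WV_\perp .$$

Then $N=S^{1/2}W_0$, where $W_0$ is $p_0\times q_0$ with independent $N(0,1/q_0)$ entries. Let $s_1\ge s_2\ge\cdots$ be the singular values of $N$. Lists of singular values are padded with zeros.

Let $\xi$ minimize the strictly convex function

$$\varphi(y)=y^{-1}+q_0^{-1}\operatorname{tr}[S(I-yS)^{-1}],\qquad 0<y<\|S\|^{-1},$$

and put

$$\rho=\sqrt{\varphi(\xi)},\qquad \mu=(\rho\xi)^{-2}. \tag{7}$$

For $\Sigma=I$, we have $\tau=r$, $\rho=1/\xi=1+\sqrt{p_0/q_0}$, and $\mu=1$.

*Assumption 3:* $\xi\|S\|\le1-c$.

This is the usual regular-edge condition [7], [9], and it is automatic for $\Sigma=I$. It makes $\varphi$ analytic and bounded on a fixed disk about $\xi$, with $\varphi''(\xi)\ge c$. The asymptotic spectral density is then positive on a fixed interval below $\rho^2$, so this edge is regular in the sense of [8, Def. 2.7].

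Put $\delta=q^{-2/3}$, $\delta_1=q^{-0.65}$, $\ell=\lfloor q^{0.1}\rfloor$, and $y_j=(j/q)^{2/3}$. We use three consequences of rigidity, the local law, and edge universality [8, Th. 3.14, Cor. 3.19(i)], [9]. The first two hold with probability at least $1-q^{-10}$ for large $q$.

- **(E1)** $|s_j-\rho|\le\delta_1/2$ for $j\le2q^{0.01}$, and $\rho-s_j\ge cy_j$ for $\ell<j\le p_0\vee q_0$.
- **(E2)** At $z=\rho^2+\mathrm iq^{-1/2}$,
$$q_0^{-1}\operatorname{tr}(z-N^\top N)^{-1}=\xi+O(q^{-1/4}),$$
$$q_0^{-1}\operatorname{tr}[S(z-NN^\top)^{-1}]=\rho^{-2}q_0^{-1}\operatorname{tr}[S(I-\xi S)^{-1}]+O(q^{-1/4}).$$
- **(E3)** For each fixed $k$, the vector $((s_j-\rho)/\delta)_{j\le k}$, times a deterministic factor of order one, converges in law to the top $k$ points of the real Airy point process. These points are almost surely distinct and tend to $-\infty$ with their index.

*Lemma 1:* Under Assumptions 1 and 3, the following hold.

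(a) On the event in (E1) and (E2), suppose that $\|P-N\|$, $\|S'-S\|$, and $|x-\rho|$ are at most $\delta_1$. If $P$ has singular values $\pi_j$ and left singular vectors $u_j$, then

$$\alpha:=\frac x{q_0}\sum_{\ell<j\le p_0}\frac{u_j^\top S'u_j}{x^2-\pi_j^2}=\rho-\frac1{\rho\xi}+O(q^{-1/4}),$$

$$\beta:=\frac x{q_0}\sum_{\ell<j\le q_0}\frac1{x^2-\pi_j^2}=\rho\xi+O(q^{-1/4}).$$

In particular, $\alpha+\mu\beta=\rho+O(q^{-1/4})$.

(b) Let $\epsilon_q=o_P(1)$. Uniformly over unit vectors with $\|Nv-\rho u\|\le\epsilon_q$, we have $u^\top Su=\mu+o_P(1)$.

*Proof:* (a) Put $\eta=q^{-1/2}$. Weyl's inequality and (E1) give $x^2-\pi_j^2\ge cy_j$ for $j>\ell$, and $|z-\pi_j^2|\ge c(y_j+\eta)$ for all $j$. Replacing $x^2$ by $z$ and adding the terms $j\le\ell$ changes either sum by at most

$$C\sum_j\frac{\eta}{y_j(y_j+\eta)}+\frac{C\ell}\eta=O(q^{3/4}).$$

The sums are now traces of resolvents. Replacing $S'$ by $S$ costs $O(q\delta_1)$. By the resolvent identity and the Cauchy–Schwarz inequality, replacing $P$ by $N$ costs at most $C\delta_1\sum_j(y_j+\eta)^{-2}=O(q^{0.6})$. Now apply (E2) and (7).

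(b) Fix a small real $x$. The matrix $(I+xS)^{1/2}N$ has the same form as $N$, with $S+xS^2$ in place of $S$. Let $\varphi_x$ be the corresponding function. Since $\varphi_x'(\xi)=O(|x|)$ and $\varphi_x''\ge c$, its minimizer is $\xi+O(|x|)$, and Assumption 3 persists.

The equation $\varphi'(\xi)=0$ reads $q_0^{-1}\operatorname{tr}[S^2(I-\xi S)^{-2}]=\xi^{-2}$. Applying (E1) to the new matrix gives

$$\rho^2(1+xu^\top Su)\le\varphi_x(\xi)+o_P(1)\le\rho^2+x\xi^{-2}+Cx^2+o_P(1).$$

Use both signs of $x$, and then let $x\to0$. □

## III. Rank Selection of PMLSA

### A. Orthogonal Designs

Let $\Sigma=I$. By transposition, assume $p\ge q$. Let $\sigma_i$ be the singular values of $M$. On $\mathcal I_k=[\sigma_{k+1},\sigma_k)$, the estimate has rank $k$, and (4) gives

$$F'(\lambda)=k\lambda-wH_k, \tag{8}$$

where

$$q_0H_k=\sum_{i\le k}\frac{p-q}{\sigma_i}+\sum_{i<j\le k}\frac2{\sigma_i+\sigma_j}+\sum_{i\le k<j\le q}\frac{2\sigma_i}{\sigma_i^2-\sigma_j^2}. \tag{9}$$

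The function $F$ is right-continuous. At each $\sigma_k$, it jumps down by at least $w/q_0$, with equality when $\sigma_k$ is simple.

*Lemma 2:* Suppose that Assumptions 1 and 2 hold, $\Sigma=I$, $r\le q^{0.01}$, and $\theta_r\to\infty$. With probability tending to one, for all $r<k\le2r$,

$$\sigma_k,\sigma_{k+1}=\rho+O(\delta_1),\qquad \sigma_k-\sigma_{k+1}\ge\tfrac12q^{-0.8},\qquad H_k-H_{k-1}=\rho+O(q^{-0.1}).$$

*Proof:* First take $R=0$. The ordered singular values of $W_0$ have density proportional to

$$\exp\Big(-\frac{q_0}2\sum_i s_i^2\Big)\prod_i s_i^{p-q}\prod_{i<j}(s_i^2-s_j^2).$$

Let $H_m^0\ge0$ be the analog of (9) for $s_1,\dots,s_{q_0}$. Shifting $s_1,\dots,s_m$ together changes the log density at rate $q_0(H_m^0-\sum_{i\le m}s_i)$. The density vanishes at $s_m=s_{m+1}$. Integration by parts and the bound $\mathbb Es_1\le\rho$ [10] therefore give

$$\mathbb EH_m^0=\mathbb E\sum_{i\le m}s_i\le m\rho .$$

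On the event $\mathcal E$ in (E1) and (E2), Lemma 1(a) gives, for $m\le r+1$,

$$H_m^0\ge m\rho-Cmq^{-1/4}+\frac1{q_0(s_m-s_{m+1})}.$$

Hence $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_{m\le r+1}\{q_0(s_m-s_{m+1})\}^{-1}\big]=O(q^{-0.23})$. By Markov's inequality, all these gaps exceed $q^{-0.8}$ with probability tending to one.

Condition on such a $W_0$, and let $x=s_m\pm q^{-0.85}$ with $m\le r+1$. Put

$$\mathcal W=\begin{pmatrix}0&W_0\\W_0^\top&0\end{pmatrix},\qquad T=(x-\mathcal W)^{-1}.$$

Then $\|T\|\le q^{0.85}$ and $\operatorname{tr}|T|\le\ell q^{0.85}+Cq\le Cq$.

Let $\mathcal M$ be the corresponding symmetric dilation of $M$. In the singular bases of $\Theta$, it contains $\mathcal W$ as a principal block. The coupling $\Gamma$ to the other $2r$ coordinates consists of two Gaussian blocks, each with $r$ columns and independent of $W_0$.

For fixed $Q$ and a standard Gaussian matrix $G'$ with $r$ columns, Chevet's inequality and Gaussian concentration give (see [10])

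$$\mathbb P\{\|QG'\|>\|Q\|_F+(\sqrt r+a)\|Q\|\}\le \exp(-a^2/2).$$

Taking $a=q^{0.05}$ shows that $\|\Gamma^\top T\Gamma\|\le\||T|^{1/2}\Gamma\|^2\le C$ for all our choices of $x$, with probability tending to one.

The Schur complement of $\mathcal W-x$ in $\mathcal M-x$ is thus the dilation of $\operatorname{diag}(\theta_i)$ plus a bounded matrix. It has exactly $r$ positive eigenvalues. By additivity of inertia,

$$\#\{i:\sigma_i>x\}=r+\#\{j:s_j>x\}.$$

Therefore, $|\sigma_{r+m}-s_m|\le q^{-0.85}$, which proves the first two assertions.

For the third, (9) gives

$$q_0(H_k-H_{k-1})=\frac{p-q}{\sigma_k}+\sum_{j\ne k}\frac{2\sigma_k}{\sigma_k^2-\sigma_j^2}.$$

The terms $j\le\ell+2r$ contribute $O(\ell q^{0.8})=O(q^{0.9})$. By the interlacing inequalities $\sigma_{j+2r}\le s_j\le\sigma_j$, the remaining terms sum to

$$\sum_{\ell<j\le q_0}\frac{2\sigma_k}{\sigma_k^2-s_j^2}+O(rq^{0.6}).$$

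Lemma 1(a) proves the assertion.

Finally, restoring $R$ moves each $\sigma_j$ by $o_P(1/q)$. Every difference $\sigma_k-\sigma_j$ above changes by a relative amount $o_P(q^{-0.2})$, so the conclusions persist. □

*Theorem 1:* Suppose that Assumptions 1 and 2 hold, $\Sigma=I$, and $r,w\le q^{0.01}$. Fix $\varepsilon\in(0,1)$, and define

$$b_*=\frac{w(p+q)}{\sqrt n(\sqrt p+\sqrt q)},\qquad t=\frac1{w-1}\sum_{i=1}^r\Big(1-\frac{b_*}{b_i}\Big),\qquad \Delta=q^{-1/20}+C\sum_{i=1}^r\frac q{nb_i^2},$$

with $C$ a sufficiently large constant.

(i) If $nb_1^2\le(1-\varepsilon)w(p+q)$, then $\mathbb P(\hat r=0)\to1$.

(ii) If $nb_r^2\ge(1+\varepsilon)w(p+q)$, then, with probability tending to one,

$$\lfloor t-\Delta\rfloor_+\le\hat r-r\le\lfloor t+\Delta\rfloor_+ . \tag{10}$$

*Proof:* We consider three ranges of the candidate rank $k$.

*Case 1 ($k\ge2r$):* Weyl's inequality gives $\sigma_{r+1}\le C$. Each pair $(i,j)$ with $r<i\le k$ and $j>i$ contributes at least $1/\sigma_{r+1}$ to (9). There are at least $(k-r)(q_0-1)/2$ such pairs. Hence

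$$F'\le Ck-cw(k-r)<0\quad\text{on }\mathcal I_k.$$

The jumps are downward and exceed $1/q_0$, so $\hat r<2r$.

Under (i), we also have $\sigma_1^2\le(1-\varepsilon/2)w(p+q)/q_0$. For $1\le k<2r$, (9) gives $H_k\ge k(p+q-2k)/(q_0\sigma_1)$. Thus $F'<0$ on these intervals as well, proving (i). From now on, assume the hypothesis of (ii).

*Case 2 ($k<r$):* For $i\le r$, Weyl's inequality gives

$$g_i:=\frac1{q_0}\Big[\frac{p-q}{\sigma_i}+\sum_{r<j\le q}\frac{2\sigma_i}{\sigma_i^2-\sigma_j^2}\Big]=\frac{p_0+q_0}{q_0\theta_i}+O(\theta_i^{-2}). \tag{11}$$

The eigenvalues in (4) with both indices at most $r$ sum to at most $r^2$. Consequently, for $\lambda\ge\sigma_{r+1}$,

$$F(\lambda)=\text{const}+\sum_{i\le r}\Big[\tfrac12\min(\sigma_i,\lambda)^2+wg_i(\sigma_i-\lambda)_+\Big]+O(wr^2/q).$$

The signal condition implies $wg_i\le\lambda_0:=\sigma_r/(1+\varepsilon/2)$ for all $i\le r$. Every summand is therefore nondecreasing on $[\lambda_0,\infty)$. Between $\lambda_0$ and $\sigma_r$, the last summand increases by at least $(\sigma_r-\lambda_0)^2/2\to\infty$. Hence $\hat r\ge r$.

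*Case 3 ($k=r+m$, $0\le m<r$):* By (9) and Lemma 2,

$$H_{r+m}=\sum_{i\le r}g_i+m\rho+O(rq^{-0.1}).$$

Moreover, $w(p_0+q_0)/(q_0\rho\theta_i)=(b_*/b_i)(1+O(r/q))$. For $m\ge1$, (8) and (11) now give, throughout $\mathcal I_{r+m}$,

$$\frac{F'(\lambda)}{\rho(w-1)}=t-m+O\Big(\sum_i\theta_i^{-2}+q^{-0.09}\Big). \tag{12}$$

The error is at most $\Delta/2$. For $m=0$, the right side remains a lower bound, because $\lambda\ge\sigma_{r+1}$.

If $m>\lfloor t+\Delta\rfloor_+$, then $F$ decreases on $\mathcal I_{r+m}$. The downward jumps give the upper bound in (10).

If $0\le m\le t-\Delta$, then $m<r$ and $F'\ge cwq^{-0.05}$ on $\mathcal I_{r+m}$. For $m\ge1$, Lemma 2 shows that $F$ rises by at least $cwq^{-0.85}$ across this interval. This exceeds the next jump, $w/q_0$, by more than $1/q_0$. Thus

$$\min_{\mathcal I_{r+m-1}}F>\min_{\mathcal I_{r+m}}F+1/q_0,$$

which proves the lower bound. □

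Theorem 1 shows that singular values above $b_*$ promote overestimation, while those below $b_*$ prevent it.

### B. Correlated Designs

We first separate the signal directions from a smaller PMLSA problem whose data are almost pure noise. Write $\Lambda=1+\lambda$.

*Lemma 3:* Suppose that Assumptions 1 and 2 hold and $\theta_r\to\infty$. There are constants $c_0,L>0$ and a quantity $F_0$ independent of $\lambda$ such that the following hold with probability tending to one.

Uniformly for $0<\lambda\le c_0\theta_r$, there are matrices $\hat S,\hat N,D$ and $Z_0\in\partial\|D\|_*$ satisfying

$$\hat N=\hat SD+\lambda Z_0,\qquad \operatorname{rank}M_\lambda=r+\operatorname{rank}D, \tag{13}$$

$$\|\hat S-S\|+\|\hat N-N\|\le C\Lambda^2/\theta_r+o_P(1/q). \tag{14}$$

Let $\mathrm{df}^0_\lambda$ be (5) for the reduced problem (13), whose Gram matrix is $\hat S$. Then

$$F(\lambda)=F_0+\frac{\tau\lambda^2}2+\frac{(w+O(1))\,\mathrm{df}^0_\lambda}{q_0}-w\lambda\chi_\lambda+O\Big(\frac{r\Lambda^3}{\theta_r}\Big),\qquad \chi_\lambda\asymp\sum_{i\le r}\frac1{\theta_i}. \tag{15}$$

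Moreover, $\|D\|_*\le C\,\mathrm{df}^0_\lambda/q$, and $D=0$ when $\lambda\ge L$. Finally,

$$\begin{aligned}
\tau\lambda^2/4\le F(\lambda)-F_0+w\lambda\chi_\lambda&\le\tau\lambda^2, && L\le\lambda\le c_0\theta_r,\\
F(\lambda)-F_0&\ge cr\theta_r^2-Cwr, && \lambda\ge c_0\theta_r.
\end{aligned} \tag{16}$$

*Proof:* Since $M_\lambda=M-\lambda AZ$, we have $\|M_\lambda-\Theta\|\le C\Lambda\le\theta_r/4$ when $c_0$ is small. Let $\hat U,\hat V$ contain the top $r$ singular vectors of $M_\lambda$. By Wedin's theorem, their spans make angles $O(\Lambda/\theta_r)$ with those of $U,V$. Rotating in the planes of the principal angles gives complements such that $\hat U_\perp-U_\perp$ and $\hat V_\perp-V_\perp$ have rank at most $2r$ and norm $O(\Lambda/\theta_r)$. Define

$$\hat S=(\hat U_\perp^\top A\hat U_\perp)^{-1},\qquad \hat M=\hat U_\perp^\top M\hat V_\perp,\qquad \hat N=\hat S\hat M,\qquad D=\hat U_\perp^\top M_\lambda\hat V_\perp.$$

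We have $Z=\hat U\hat V^\top+\hat U_\perp Z_0\hat V_\perp^\top$ with $Z_0\in\partial\|D\|_*$. Compressing the optimality condition proves (13).

Next, $\|\hat U_\perp^\top\Theta\|\le C\Lambda$, so

$$\|\hat U_\perp^\top\Theta\hat V_\perp\|\le\|\hat U_\perp^\top\Theta\|\,\|V^\top\hat V_\perp\|\le C\Lambda^2/\theta_r.$$

With $M_0=U_\perp^\top MV_\perp$, it follows that $\hat M-M_0$ and $\hat S-S$ have rank $O(r)$ and norms $O(\Lambda^2/\theta_r)$ and $O(\Lambda/\theta_r)$, respectively. This proves (14). The same bounds and (13) give

$$\begin{aligned}
\|M-M_\lambda\|_\Sigma^2&=\lambda^2\operatorname{tr}(\hat U^\top A\hat U)+\|\hat M-D\|_{\hat S}^2\\
&=\tau\lambda^2+\|M_0\|_S^2-2\lambda\|D\|_*-\|D\|_{\hat S}^2+O(r\Lambda^3/\theta_r).
\end{aligned} \tag{17}$$

We turn to the degrees of freedom. Split the matrix space into $\mathcal T_0=\{\hat U_\perp B'\hat V_\perp^\top\}$ and its orthogonal complement $\mathcal T_1$, which has dimension $r(p+q-r)$. By (4), $J=J_1\oplus J_0$ and $K=K_1\oplus K_0$, where $J_0$ is the Jacobian for the reduced problem. The block $A_{00}$ is left multiplication by $\hat S^{-1}$. Block inversion gives

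$$\operatorname{tr}[A(K+A)^{-1}]=\operatorname{tr}[A_{00}(K_0+A_{00})^{-1}]+\operatorname{tr}(Q^{-1}\Xi^\top A\Xi),$$

where

$$Q=K_1+A_{11}-A_{10}(K_0+A_{00})^{-1}A_{01},\qquad 
\Xi=\begin{pmatrix}I\\-(K_0+A_{00})^{-1}A_{01}\end{pmatrix}.$$

In the positive semidefinite order, $Q\asymp K_1+I$ and $\Xi^\top A\Xi\asymp I$. The last trace is therefore comparable to $\operatorname{tr}(I-J_1)$.

For $i\le r$, we have $\pi_i\asymp\theta_i$. Each eigenvalue of $I-J$ with smaller index $i$ is at most $2\lambda/\pi_i$. Those belonging to the antisymmetric vectors in (4) are at least $\lambda/(2\pi_i)$. Hence (6) yields

$$\mathrm{df}_\lambda=r(p+q-r)+\mathrm{df}^0_\lambda-q_0\lambda\chi_\lambda,\qquad \chi_\lambda\asymp\sum_i\theta_i^{-1}. \tag{18}$$

If $D\ne0$, then $\lambda<\|\hat N\|\le C+\lambda/2$. Thus $\lambda$ and $\|D\|$ are bounded, which gives $L$. The antisymmetric eigenvalues in (4), together with (6), then show that

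$$\mathrm{df}^0_\lambda\ge c\operatorname{tr}J_0\ge cq\|D\|_*.$$

The terms involving $D$ in (17) are consequently $O(\mathrm{df}^0_\lambda/q)$. This proves (15), with $F_0=\frac12\|M_0\|_S^2+wr(p+q-r)/q_0$.

Since $\tau\asymp r$, taking $L\ge1$ and $c_0$ small gives the first line of (16). For the second, use (17) at $c_0\theta_r$, the monotonicity of the loss in $\lambda$, and $\mathrm{df}_\lambda\ge0$. □

*Theorem 2:* Under Assumptions 1 and 2, there is a constant $C_1$ with the following property. Let $\bar b=r/\sum_i b_i^{-1}$. If

$$nb_r^2\ge C_1wq\qquad\text{and}\qquad n\bar b^2\le w^2q/C_1,$$

then $\mathbb P(\hat r=r)\to1$.

*Proof:* Put $a=(w/r)\sum_i\theta_i^{-1}$, so that $w\chi_\lambda\asymp ra$. The hypotheses give $c\sqrt{C_1}\le a\le\theta_r/C_1$. Choose a small constant $c_1$, and then take $C_1$ large. The point $c_1a$ lies in $[L,c_0\theta_r]$, and (16) gives

$$F(c_1a)-F_0\le-cra^2.$$

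For $\lambda\le L$, (15) gives $F(\lambda)-F_0\ge-Cra$. For $\lambda\ge c_0\theta_r$, (16) gives $F(\lambda)\ge F_0$. Hence $L<\hat\lambda<c_0\theta_r$, where $D=0$ and the rank is $r$. □

The upper bound on the signal in Theorem 2 cannot be removed, as we now show.

*Theorem 3:* Suppose that Assumptions 1–3 hold and $nb_r^2/(r^2q^3)\to\infty$. Put $\bar t=\tau\mu/w$.

(i) If $\limsup\bar t<1$, then $\mathbb P(\hat r=r)\to1$.

(ii) If $\bar t\to t_0\in[1,\infty)$, then $\mathbb P(|\hat r-r-t_0|\le1)\to1$.

(iii) If $\bar t\to\infty$, then $\hat r-r\to\infty$ in probability.

In particular, $\liminf\bar t>1$ implies $\mathbb P(\hat r>r)\to1$.

*Proof:* The signal condition means $\theta_r/(rq)\to\infty$. Enlarge $L$ so that $L>\|N\|+1$. Comparison with $F(L)$ in (16) shows that $\hat\lambda\le3L$. Uniformly on $(0,3L]$, the error in (14) is $o_P(1/q)$, and

$$F(\lambda)=F_0+\tfrac12\tau\lambda^2+(w+O(1))\,\mathrm{df}^0_\lambda/q_0+o(w/q). \tag{19}$$

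We first study the reduced problem near the edge. Estimates (20)–(22) hold uniformly in any window $|\lambda-\rho|\le C\delta$.

*The reduced solution.* Let $\hat s_j$ be the singular values of $\hat N$. Let $D^\circ$ be $\mu^{-1}$ times the soft thresholding of $\hat N$ at $\lambda$. By (E3), $D^\circ$ has rank $O_P(1)$ and Frobenius norm $O_P(\delta)$.

Write $D=U_1\operatorname{diag}(d_i)V_1^\top$, with rank $k$. Pairing (13) with $D$ and using von Neumann's trace inequality gives

$$\|D\|_{\hat S}^2\le\sum_i(\hat s_i-\lambda)d_i\le\mu\|D^\circ\|_F\|D\|_F.$$

Thus $\|D\|_F\le C\|D^\circ\|_F$, and (13) gives $\|NV_1-\rho U_1\|=o_P(1)$. The singular vectors of $D^\circ$ satisfy the same bound. By Lemma 1(b),

$$u^\top\hat Su=\mu+o_P(1)$$

uniformly over unit vectors in the column space of $D$ or in that of $D^\circ$.

It follows that $U_1^\top\hat NV_1=\lambda I+\mu\operatorname{diag}(d_i)+o_P(\delta)$. Also, $\hat N$ is within $\lambda$ of the rank-$k$ matrix $\hat SD$. Therefore,

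$$s_{k+1}\le\lambda+o_P(1/q),\qquad s_k\ge\lambda-o_P(\delta)\quad\text{if }k\ge1. \tag{20}$$

The first inequality holds on all of $(0,3L]$. The second and (E3) give $k=O_P(1)$.

The matrix $D$ minimizes $\frac12\|B'\|_{\hat S}^2-\langle\hat N,B'\rangle+\lambda\|B'\|_*$. The matrix $D^\circ$ minimizes the same expression with $\mu I$ in place of $\hat S$. At each of these two matrices, the objectives differ by $o_P(1)\|D^\circ\|_F^2$. Strong convexity gives $\|D-D^\circ\|_F=o_P(1)\|D^\circ\|_F$. Since both ranks are $O_P(1)$,

$$\|D\|_*=(1+o_P(1))\frac{\psi(\lambda)}\mu+o_P(1/q),\qquad \psi(\lambda):=\sum_j(s_j-\lambda)_+. \tag{21}$$

*The reduced degrees of freedom.* Apply (4) to $P_0=D+\lambda Z_0=N+O_P(\delta)$. Split $K_0=K_{\rm near}+K_{\rm far}$, where $K_{\rm near}$ acts on the $\ell^2$ eigenvectors with both indices at most $\ell$.

The nonzero eigenvalues of $K_{\rm far}$ are $d_i/(\lambda\mp\pi_j)$ for $i\le k$ and $\ell<j\le p_0\wedge q_0$, and $d_i/\lambda$ on the unpaired vectors in (4). By (E1),

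$$\|K_{\rm far}\|=O_P(\delta q^{0.6})=o_P(1).$$

On either paired vector in (4), the quadratic form of left multiplication by $\hat S$ is $(u_i^\top\hat Su_i+u_j^\top\hat Su_j)/2$. Summing, and using Lemma 1(a) with $(P,S',x)=(P_0,\hat S,\lambda)$, gives

$$\operatorname{tr}(\hat SK_{\rm far})=q_0\sum_{i\le k}d_i(\alpha+\beta\,u_i^\top\hat Su_i)=(1+o_P(1))q_0\rho\|D\|_*.$$

Because $\|K_{\rm far}\|=o_P(1)$, the quantity $\Phi(\hat S^{1/2}K_{\rm far}\hat S^{1/2})$ has the same asymptotic value.

Adding $K_{\rm near}$ increases $\Phi$ by at most $\ell^2$, by interlacing. If $D\ne0$, it makes the largest eigenvalue infinite and decreases none of the others, so it increases $\Phi$ by at least $1-o_P(1)$. Hence

$$(1-o_P(1))\big(\mathbf 1\{D\ne0\}+q_0\rho\|D\|_*\big)\le\mathrm{df}^0_\lambda\le\ell^2+(1+o_P(1))q_0\rho\|D\|_*. \tag{22}$$

*Case 1 ($\bar t$ bounded):* Let $\lambda_1=\sup_{\lambda\le3L}\|\hat N\|=s_1+o_P(1/q)$. Then $D=0$ for $\lambda\ge\lambda_1$. For fixed $j_0$, Ky Fan's inequality, (13), and Lemma 3 give

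$$\sum_{j\le j_0}(\hat s_j-\lambda)\le\|\hat SD\|_*\le C\,\mathrm{df}^0_\lambda/q.$$

Since $\tau=O(w)$, choosing $j_0$ large in (19) yields

$$F(\lambda)-F(\lambda_1)\ge w(\lambda_1-\lambda)-O_P(w\delta),\qquad 0<\lambda<\lambda_1.$$

Thus either $\hat\lambda\ge\lambda_1$, in which case $\hat r=r$, or $\hat\lambda=\rho+O_P(\delta)$.

Under (i), consider a point of the window with $D\ne0$. Then $\lambda<\lambda_1$ and $\psi(\lambda)\ge\lambda_1-\lambda-o_P(1/q)$. Equations (19), (21), and (22) give

$$F(\lambda)-F(\lambda_1)\ge\frac{w\rho}\mu(1-\bar t-o_P(1))(\lambda_1-\lambda)+(1-o_P(1))\frac w{q_0}>\frac1{q_0}.$$

Such a point cannot be selected, which proves (i).

Under (ii), $\tau\asymp w$, so (19) also gives $\hat\lambda\le\lambda_1+o_P(1/q)$. Since $\ell^2/q=o(\delta)$, we have throughout the window

$$F(\lambda)=\text{const}+\frac{w\rho}\mu\big[t_0\lambda+\psi(\lambda)+o_P(\delta)\big].$$

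The function $t_0\lambda+\psi(\lambda)$ has slope $t_0-j$ on $(s_{j+1},s_j)$. Therefore,

$$s_{\lfloor t_0\rfloor+1}-o_P(\delta)\le\hat\lambda\le s_{\lceil t_0\rceil}+o_P(\delta).$$

By (E3), $\delta/(s_j-s_{j+1})=O_P(1)$ for each fixed $j$. Thus (20) gives $\lceil t_0\rceil-1\le\hat r-r\le\lfloor t_0\rfloor+1$ with probability tending to one, proving (ii).

*Case 2 ($\bar t\to\infty$):* Fix $m$. If $\hat r\le r+m$, then (20) gives $\hat\lambda\ge s_{m+1}-o_P(1/q)$. At $\lambda=s_{m+2}$, (21) and (22) give $\mathrm{df}^0_\lambda=O_P(q\delta)$. Consequently,

$$F(\hat\lambda)-F(s_{m+2})\ge\frac\tau2\big(s_{m+1}^2-s_{m+2}^2-o_P(1/q)\big)-O_P(w\delta).$$

Since $\tau/w\to\infty$, the right side exceeds $1/q_0$ with probability tending to one. This proves (iii). The final assertion follows by passing to subsequences. □

## IV. Discussion

### A. Related Work

The closest result is [1, Th. 1]. Its argument compares a bounded gain in fit with a complexity charge of order $\log n$. Theorems 1 and 3 show that its conclusion does not extend to growing ranks, even when $\max(p,q)/n$ tends to zero exponentially fast. Shang *et al.* [16] later established rank consistency of a BIC with unbiased degrees of freedom for the adaptive nuclear norm, which is a different penalty.

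Bach [12] and Lee *et al.* [13] give conditions under which a suitably prescribed $\lambda$ recovers the rank. Bunea *et al.* [14] and Chen *et al.* [15] obtain high-dimensional consistency with rank penalties and adaptive penalties. These results do not identify the rank chosen by (2).

High-dimensional analyses of information criteria include [17], [18]. They use unshrunken fits and parameter counts, and a stronger signal helps the BIC. To our knowledge, formula (10), the threshold $\tau\mu$, and the loss and recovery of rank consistency as $n$ increases are new.

Several ingredients come from earlier work. The tendency of prediction-based tuning to admit spurious variables is well known for the lasso [19]. The divergence formulas are due to [4]–[6]. The Schur complement step in Lemma 2 is a version of eigenvalue sticking [11], and the integration by parts there is a standard device for eigenvalue densities. Lemma 1(b) uses the familiar Hellmann–Feynman idea of perturbing an eigenvalue to study its eigenvector. The block decomposition in Lemma 3 is related to the local expansions in [12].

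### B. Implementation

1) The equation $\varphi'(\xi)=0$ gives
$$\mu=\frac{\operatorname{tr}[S^2(I-\xi S)^{-2}]}{\operatorname{tr}[S(I-\xi S)^{-2}]},$$
a weighted mean of the eigenvalues of $S$. Hence $r/\kappa\le\tau\mu\le\kappa r$, where $\kappa$ is the condition number of $\Sigma$. Under Theorem 3, a weight $w\ge(1+\varepsilon)\kappa r$ is sufficient, while every weight $w=o(r)$ fails.

2) The two-step method of [1] takes its rank from (2), so it inherits the overestimation. When the rank itself is the target, the rule of [14] avoids this problem in Gaussian regression.

3) For Gaussian least squares with penalty $\|\Sigma^{1/2}B'\|_*$, Theorem 1 applies to any invertible $\Sigma$, with $b_i$ the singular values of $\Sigma^{1/2}B$.

## V. Examples

These examples are asymptotic consequences of the theorems. In each, $w=\log n$, $p=q$, and all $b_i=1$.

### A. Example 1 (Increasing Sample Size)

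Take $\Sigma=I$ and $r=\lceil\log^2q\rceil$. Then

$$t=\frac{r(1-\sqrt{q/n}\,\log n)}{\log n-1},\qquad \Delta=q^{-1/20}+\frac{Crq}n.$$

Theorem 1 gives the four regimes in Table I.

TABLE I. SELECTED RANK, WITH PROBABILITY TENDING TO ONE

| Sample size | Selected rank |
|---|---|
| $q\le n\le(2-\varepsilon)q\log n$ | $0$ |
| $(2+\varepsilon)q\log n\le n\le(1-\varepsilon)q\log^2n$ | $r$ |
| $(1+\varepsilon)q\log^2n\le n\le(1-\varepsilon)\exp(r+1)$ | greater than $r$ |
| $(1+\varepsilon)\exp(r+1)\le n\le\exp(q^{0.01})$ | $r$ |

For the last transition, $n\sim a\exp(r+1)$ with fixed $a>0$ gives $t=1-(\log a)/r+o(1/r)$, while $\Delta=o(1/r)$. The critical sample size is thus determined up to a factor $1+o(1)$.

### B. Example 2 (Proportional Rank)

Take $\Sigma=I$ and $r=\lfloor q/2\rfloor$. By Theorem 2, the selected rank is correct for $n\asymp q\log^{3/2}q$. By Theorem 3, it is too large throughout

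$$q^5\ll n\le\exp\{(1-\varepsilon)q/2\}.$$

### C. Example 3 (Autoregressive Design)

Take $\Sigma_{ij}=0.5^{|i-j|}$, the covariance used in [1]. Let $r\to\infty$ with $r=o(q)$, and let $U$ be uniformly oriented. Then $\tau/r\to5/3$. The limiting spectrum of $S^{-1}$ is the law of $(5-4\cos\omega)/3$ for uniform $\omega$, so

$$\varphi(y)\to\frac1y+\frac1{\sqrt{(1/3-y)(3-y)}}.$$

Minimization gives $\xi\approx0.258$, $\rho^2\approx6.08$, and $\mu\approx2.47$. Assumption 3 holds because $\|S\|\le3$. In the strong-signal regime of Theorem 3, the threshold is $\log n\approx4.12\,r$.

## VI. Conclusion

The BIC-type criterion of PMLSA balances the shrinkage of the true directions against the degrees of freedom of small spurious ones. We have computed this balance. It determines the selected rank for orthogonal designs and the sharp strong-signal consistency threshold for correlated designs. In both settings, additional data can turn a correct rank into an overestimate, and the error persists until the sample size is exponential in $r$.

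Three points remain open. First, for noninteger $t_0$, Theorem 3 leaves the two values $r+\lfloor t_0\rfloor$ and $r+\lceil t_0\rceil$. We expect the former, but have not proved it. Second, for correlated designs, we have not located the transition between the signal ranges of Theorems 2 and 3. Third, applying the results to quantile or robust losses requires verifying Assumption 2 for those estimators.
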